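# Compact Quality-aware Surrogates Are NP-Hard to Learn, Even with $n^{1-\varepsilon}$ Meta-variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A large optimization problem that is solved repeatedly can be replaced by a learned surrogate, in which the $n$ decision variables are linear functions of a few meta-variables. The basic question about this method is whether a good compact surrogate can be found efficiently whenever one exists. We show that it cannot, even if the learner may use almost as many meta-variables as the original problem has variables. For linear programs and every $\varepsilon>0$, it is NP-hard to distinguish instances where $n^{\varepsilon}$ meta-variables give zero regret from instances where every surrogate with $n^{1-\varepsilon}$ meta-variables recovers only a polynomially small fraction of the optimal value. The exponent is optimal, and the result applies to every training procedure and predictive model. For Markowitz portfolio optimization we also determine the exponent of the overparameterization that efficient learning requires: a factor linear in the scale of the risk term suffices, and every smaller power is NP-hard. The reduction is deterministic and does not use the PCP theorem.

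## 1 Introduction

Many decision-making systems solve the same optimization problem many times, with an objective that changes from one instance to the next. In decision-focused learning [1, 2], the problem is also solved at every training step. Wang, Wilder, Perrault and Tambe [3] proposed to reduce this cost by substituting $x=Py$, where $P\in\mathbb R^{n\times m}$ and $m\ll n$, and training $P$ for decision quality. They showed that the training objective is not quasiconvex in $P$. They gave a column-wise quasiconvexity argument and experiments as evidence that it can be optimized nevertheless.

This leaves open whether any efficient method has a global guarantee. Nonconvexity does not settle the matter, and neither would hardness of finding the very best $P$. A practitioner would accept some regret and some additional meta-variables. If $m$ meta-variables suffice, then a learned surrogate with $m\log n$ or even $m\sqrt n$ of them would still be useful.

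We make three contributions. First, we rule out every such guarantee. For linear programs, unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner obtains a constant fraction of the optimal value with $\mathrm{poly}(m)\,n^{1-\varepsilon}$ meta-variables, even when $m$ of them give zero regret. Since $P=I_n$ always has zero regret, the exponent of $n$ is optimal. Second, we show that a polynomial gap remains when $m=2$. Finally, we study the portfolio layer of [3]. If the diagonal of its risk matrix is bounded by $\beta$, then $O(m\beta)$ meta-variables can be learned efficiently, while $\mathrm{poly}(m)\,\beta^{1-\varepsilon}$ cannot.

**Related work.** Sakaue and Oki [4] and Nguyen and Nguyen [5] bound the sample complexity of learning $P$ for linear and quadratic programs. Their bounds do not say how to find a good $P$. The closest hardness result is due to Ye, Amin and Ozdaglar [6]. They show that it is NP-hard to compute exactly the dimension spanned by all optimizers as the cost ranges over a polyhedron. That subspace can be learned efficiently from samples [6, 7], but it may be much larger than a surrogate needs to be. We are not aware of an earlier inapproximability result for surrogate learning.

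Segmentation problems [8] choose a finite menu of decisions, whereas a surrogate offers a whole section of the feasible region. Almost-polynomial hardness for sparse solutions [9, 10] and for minimum rank [11] has been shown under assumptions stronger than $\mathrm P\ne\mathrm{NP}$. Our gap has the same form as the optimal gap for graph coloring [12].

Several ideas in our proofs are borrowed. We use local distributions in the style of Sherali and Adams [13], and the lossless expanders of Guruswami, Umans and Vadhan [14]. Our circuit is a pipelined Merkle tree [15], whose repeated hashing of transcripts is modeled on interactive coding [16, 17]. Proposition 2 adapts the Lewis-weight argument of Cohen and Peng [18, 19]. The algorithm in Theorem 3 uses Maurey's sampling argument [20].

## 2 Problem Statement

An instance consists of a polytope $S\subset\mathbb R^n$, an objective $f(x,\theta)$ to be maximized, and an explicit list of parameters $\theta$. Expectations over finite sets are uniform. For a matrix $P$ with $n$ rows, define
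$$
\mathrm{OPT}(\theta,P)=\max\{f(Py,\theta):Py\in S\},\qquad \mathrm{val}(P)=\mathbb E_\theta\,\mathrm{OPT}(\theta,P).
$$
An infeasible surrogate has value $-\infty$. Let $\mathrm{val}_m$ be the supremum of $\mathrm{val}(P)$ over real matrices with at most $m$ columns. The regret of $P$ is $\mathrm{val}(I_n)-\mathrm{val}(P)$.

This is the most favorable version of the problem in [3], since the distribution is known and the features reveal $\theta$. With any predictive model, the decision lies in $S\cap\mathrm{range}(P)$, so its quality is at most $\mathrm{OPT}(\theta,P)$. An affine offset costs one more column, and additional constraints on $y$ can only lower the value. Our upper bounds on $\mathrm{val}$ therefore cover these variants.

## 3 Hard Instances for Surrogate Learning

We reduce from 3SAT. The polytope describes distributions over assignments together with short fingerprints of those assignments. A satisfying assignment gives a feasible point at which every fingerprint is deterministic, and a small surrogate can be built around it. If the formula is unsatisfiable, fingerprints are widely spread at every feasible point, and no small surrogate can keep track of them.

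**Parameters.** Fix $\gamma\le 1/100$ with $1/\gamma$ a positive integer, and put $\lambda=\gamma^2/8$ and $\delta_0=\gamma\lambda$. Let $\psi$ be a 3CNF formula with at most $K$ variables and at most $K$ clauses, in which every variable occurs. We take $K$ sufficiently large in terms of $\gamma$. Asymptotic notation treats $\gamma$ as constant, and logarithms are base 2. Set
$$
d=\lceil\sqrt{\log K}\rceil,\qquad \ell=\Big\lceil\frac{\log K}{\log d}\Big\rceil,\qquad T=\ell/\gamma,\qquad N=T/\gamma,
$$
$$
L=2^{24\gamma^{-2}\lceil\log d\rceil},\qquad r=(1+3\gamma)\log L,\qquad B=r\max(T,d),\qquad R=2^{Nr}.
$$

**Hash functions.** We use the following result [14, Theorem 1.3]. For constant $\gamma>0$, any $L\le 2^B$ and any $\eta>0$, there are polynomial-time computable maps $H_\sigma:\{0,1\}^B\to[M]$, $\sigma\in[D]$, with
$$
D=O\big((B\log L/\eta)^{1+1/\gamma}\big),\qquad M\le D^2L^{1+\gamma},
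$$
such that $|\bigcup_\sigma H_\sigma(X)|\ge(1-\eta)D|X|$ whenever $|X|\le L$. In particular,
$$
\mathbb E_\sigma|H_\sigma(X)|\ge(1-\eta)|X|\qquad\text{whenever }|X|\le L.\tag{1}
$$

Take $\eta=L^{-2\lambda}$. Since $B=O(\log K)$, we have $B\log L\le d^3$. Hence $D=O(d^{6/\gamma}L^{4\lambda/\gamma})=O(L^{3\gamma/4})$, so $D\le L^\gamma$ and $M\le2^r$. We regard outputs as $r$-bit strings and pad short inputs with zeros.

Let $\Omega=[D]^{2N}$ be the set of seed sequences. We have $24\gamma^{-4}\log K\le\log R=O(\log K)$, $r\to\infty$ and $d=o(N)$. Therefore
$$
K\le R^{\delta_0/4},\quad R=K^{O(1)},\quad |\Omega|\le R^{2\gamma},\quad 2^{Tr}=R^\gamma,\quad 2^{N+dr}=R^{o(1)}.\tag{2}
$$

**The fingerprint circuit.** Take a complete $d$-ary tree of height $\ell$. Each leaf holds a one-bit input cell $z_i$. These cells are the variables of $\psi$, padded with unused variables.

The circuit runs for $N$ rounds, divided into $1/\gamma$ phases of $T$ rounds. The *transcript* of a leaf is always its input cell. The transcript of an internal node consists of the messages it has written so far in the current phase. Given $\omega\in\Omega$, round $j$ has two steps.

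- In step $2j-1$, every non-root node writes a *digest* cell, equal to $H_{\omega_{2j-1}}$ of its transcript.
- In step $2j$, every internal node writes a *message* cell, equal to $H_{\omega_{2j}}$ of the $d$ digests just written by its children.

Let $W$ be the set of all $N$ messages of the root. Its value is the fingerprint, which we identify with an element of $[R]$.

A *view* is any subset of a set of cells formed from the following four parts:

- the set $W$;
- the transcripts of one internal node $v$ and one child of $v$ at the end of one phase;
- the digests of all children of $v$ in one round of that phase;
- the variables of one clause.

By (2), the number $J$ of views is at most $2dK\cdot N\cdot K\cdot2^{N+2T+d+3}\le R^\gamma-1$. Each view has at most $2^{(N+2T+d)r+3}\le R^{1+3\gamma}$ assignments.

**The feasible region.** Let $q$ be a power of two with $2\le q\le R^\gamma$. The decision vector $x\ge0$ has two kinds of coordinates. There is a coordinate $\mu_{\omega,I}(a)$ for each $\omega\in\Omega$, view $I$ and assignment $a$ to $I$. There is also a coordinate $\nu_\omega(w,s)$ for each $\omega\in\Omega$, $w\in[R]$ and $s\in[q]$. We impose the following equations.

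- **(C1)** Each $\mu_{\omega,I}$ and each $\nu_\omega$ sums to 1.
- **(C2)** If $I\subsetneq I'$, then $\mu_{\omega,I}$ is the marginal of $\mu_{\omega,I'}$.
- **(C3)** $\mu_{\omega,I}(a)=0$ if $a$ falsifies a clause contained in $I$. The same holds if $I$ contains a cell and all its inputs, and $a$ violates the rule for that cell under $\omega$.
- **(C4)** $\mu_{\omega,I}=\mu_{\omega',I}$ if $\omega\ne\omega'$ agree up to and including the last step in which a cell of $I$ is written. Input cells are written in step 0.
- **(C5)** $\sum_s\nu_\omega(w,s)=\mu_{\omega,W}(w)$.

This defines $S=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$, where $A$ and $b$ have entries in $\{0,\pm1\}$ and
$$
R\le n\le R^{1+6\gamma}.\tag{3}
$$
We call $x\ge0$ *nearly feasible* if $\|Ax-b\|_1\le\zeta:=R^{-\gamma}$.

**The objectives.** Let $t_0=8/\gamma$. Compose the polynomials of degree less than $t_0$ over $\mathbb F_R$ with a fixed map $\mathbb F_R\to[q]$ whose fibers have equal size. This gives a list of $R^{t_0}$ colorings $\varphi:[R]\to[q]$ whose values are uniform and $t_0$-wise independent. Define
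$$
\theta_{\omega,\varphi}^\top x=\sum_w\nu_\omega(w,\varphi(w)),\qquad \theta_\varphi=\mathbb E_\omega\,\theta_{\omega,\varphi}.
$$
The decision is thus rewarded for reporting the color of its own fingerprint. If $S\neq\emptyset$, every objective has maximum 1, attained by taking any feasible $\mu$ and setting $\nu_\omega(w,\varphi(w))=\mu_{\omega,W}(w)$. The construction takes deterministic polynomial time.

## 4 Analysis of Linear Reparameterization

We consider in turn (i) the structure of the hard instances, (ii) the complexity of learning $P$ for linear programs, and (iii) portfolio optimization. Proofs of the propositions and theorems are in the Appendix.

### 4.1 Spread of Fingerprints and Capacity of Surrogates

The first proposition says that unsatisfiability forces the fingerprint to be almost as spread out as its length allows.

**Proposition 1.** *Suppose $\psi$ is unsatisfiable and $x$ is nearly feasible. For all sets $\mathcal L_\omega\subseteq[R]$ of size at most $R^{1-6\gamma}$,*
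$$
\mathbb E_\omega\,\mu_{\omega,W}(\mathcal L_\omega)\le R^{-\delta_0}.
$$

Informally, in each round a node either gains almost $r$ bits of entropy or comes to determine the transcripts of its children. After $\ell$ steps of the second kind, the root would determine an assignment, which would have to satisfy $\psi$. So almost every round is of the first kind.

The second proposition says that a subspace, although its vectors may be dense and signed, can report colors reliably only on a list slightly longer than its dimension.

**Proposition 2.** *Let $E\subseteq\mathbb R^{[R]\times[q]}$ be a subspace of dimension at most $R^{1-7\gamma}$. There are a set $\mathcal L\subseteq[R]$ of size at most $R^{1-6\gamma}$ and numbers $e_\varphi\ge0$ with $\mathbb E_\varphi e_\varphi\le R^{-\delta_0}$ such that, for every $\varphi$ and every nonnegative $\nu\in E$,*
$$
\sum_w\nu(w,\varphi(w))\le\nu(\mathcal L\times[q])+(1/q+e_\varphi)\|\nu\|_1 .
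$$

### 4.2 Complexity of Reparameterization Learning

Together, the two propositions give our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that the following problem is NP-hard. The input is a polytope $S=\{x\in\mathbb R^n_{\geq 0}:Ax=b\}$, with entries of $A,b$ in $\{0,\pm1\}$, and a list of nonnegative linear objectives, each with maximum 1 on $S$. Distinguish:*

- ***Yes:*** *some $0/1$ matrix $P$ with at most $n^\varepsilon$ columns has $\mathrm{val}(P)=1$.*
- ***No:*** *every real matrix $P$ with at most $n^{1-\varepsilon}$ columns has $\mathrm{val}(P)\le n^{-\delta}$.*

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For all $c\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that no randomized polynomial-time learner has the following guarantee. Given $S$, $m$ and samples of objectives as in Theorem 1, with $\mathrm{val}_m=1$, it outputs with probability at least $2/3$ a surrogate with at most $m^cn^{1-\varepsilon}$ meta-variables and value above $n^{-\delta}$.*

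To see this, apply Theorem 1 with $\varepsilon'=\varepsilon/(c+1)$ and run the learner with $m=\lfloor n^{\varepsilon'}\rfloor$. Then $m^cn^{1-\varepsilon}\le n^{1-\varepsilon'}$. Checking the size of the output, and its value by linear programming, decides 3SAT with one-sided error.

A polynomial gap persists for the smallest nontrivial surrogates.

**Theorem 2.** *There is $\delta>0$ such that, for inputs as in Theorem 1, it is NP-hard to distinguish $\mathrm{val}_2=1$ from $\mathrm{val}_{n^\delta}\le\frac12+n^{-\delta}$.*

### 4.3 Overparameterization in Portfolio Optimization

Now let $S$ be the simplex $\Delta_n=\{x\ge0:\sum_ix_i=1\}$, and let
$$
f(x,\theta)=\theta^\top x-x^\top Qx,\qquad \theta\in[0,1]^n,\quad Q\succeq0,\quad \max_iQ_{ii}\le\beta,
$$
where $\beta\ge1$. The risk aversion constant is absorbed into $Q$.

**Theorem 3.**

*(a) Given a portfolio instance and positive integers $m,k\le n$, a randomized polynomial-time algorithm outputs $P$ with $k$ columns such that $\mathbb E\,\mathrm{val}(P)\ge\mathrm{val}_m-3\beta m/k$. Here $Q$ may vary with $\theta$.*

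*(b) For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that it is NP-hard to distinguish $\mathrm{val}_{n^\varepsilon}\ge1/2$ from $\mathrm{val}_{n^{1-\varepsilon}}\le n^{-\delta}$. This holds with $0/1$ returns, a single matrix $Q$, and $\beta\le n^{1+\varepsilon}$.*

By (a), $O(m\beta)$ meta-variables suffice to come within any fixed additive error of $\mathrm{val}_m$. By (b), unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm comes within $1/4$ using $m^c\beta^{1-\varepsilon'}$ meta-variables, for any constants $c\geq 1$ and $\varepsilon'\in(0,1)$. Indeed, with $\varepsilon=\varepsilon'/(c+2)$ this number is at most $n^{1-\varepsilon}$.

## 5 Discussion of Theoretical Results

**Source of the difficulty.** Each program in Theorem 1 can be solved in polynomial time, and the learner knows the distribution. The hard task is to choose good solutions to different programs so that they lie in a common small subspace. Ties between optimal solutions are not the cause. Since $S\subseteq[0,1]^n$, a tiny perturbation that makes the optimizers unique changes all values negligibly.

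**Relation to experiments.** The portfolio experiment in [3] uses cosine similarities as covariances and risk aversion 2, so its risk matrix has diagonal 2. This is on the tractable side of Theorem 3. Part (b) shows that convexity and a simple feasible region are not enough to explain that tractability.

**Limitations.** Our lower bounds are worst-case and asymptotic, and $\delta$ is small. They concern a matrix $P$ shared by all instances. The exponent in Theorem 2 is not optimized, and we do not know whether it can be raised to $1-\varepsilon$.

## 6 Conclusion

We studied whether a compact quality-aware surrogate can be learned whenever one exists. For linear programs, no efficient learner can guarantee a polynomial saving over keeping all the variables, unless $\mathrm{NP}=\mathrm{RP}$. For portfolio optimization, the required overparameterization grows with the risk scale with exponent exactly one. Global guarantees for surrogate learning must therefore use structure beyond convexity.

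**Broader impact.** This work is theoretical. Its practical message is that a failure to train a small surrogate does not show that none exists.

# Appendix

## A Spread of Fingerprints

Throughout this section, $\alpha=(1+\lambda)/2$ and $\kappa=4L^{-\lambda}$. For large $K$ we have $2\kappa\le1$.

### A.1 A hashing inequality

For a vector $p$ indexed by $\{0,1\}^B$, write $p_\sigma(o)=\sum_{u:H_\sigma(u)=o}p(u)$.

**Lemma 1.** *For all nonnegative vectors $p,p'$,*
$$
\mathbb E_\sigma\sum_o\big(p_\sigma(o)p'_\sigma(o)\big)^\alpha\le\sum_u\big(p(u)p'(u)\big)^\alpha+\kappa\big(\|p\|_1\|p'\|_1\big)^\alpha .
$$

*Proof.* Both sides are homogeneous in $p$ and in $p'$ separately, so assume $\|p\|_1=\|p'\|_1=1$. Put $\rho=p+p'$ and $\tau=2/L$. Split $\rho$ into $\rho^{\rm hi}=(\rho-\tau)_+$ and $\rho^{\rm lo}=\min(\rho,\tau)$. For $o$ in the image of $H_\sigma$, let $u_o$ be a preimage maximizing $\rho$, and define
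$$
e_\sigma(o)=\big[\rho^{\rm hi}_\sigma(o)-\rho^{\rm hi}(u_o)\big]+\big(\rho^{\rm lo}_\sigma(o)-\tau\big)_+ .
$$
Then
$$
\rho_\sigma(o)\le\max(\rho(u_o),\tau)+e_\sigma(o).\tag{4}
$$

We first bound the total error. By (1), every set $X$ with $|X|\le L$ satisfies
$$
\mathbb E_\sigma\sum_o\big(|X\cap H_\sigma^{-1}(o)|-1\big)_+\le\eta|X|.
$$
The level sets $\{\rho^{\rm hi}>s\}$, $s\ge0$, have size at most $L$. Integrating over $s$ shows that the first term of $e_\sigma$ has expected total at most $\eta\|\rho^{\rm hi}\|_1$.

The vector $\rho^{\rm lo}/\tau$ has entries in $[0,1]$ and sum at most $L$. It is therefore a convex combination of indicators of sets of size at most $L$. By convexity, the second term has expected total at most $\eta\|\rho^{\rm lo}\|_1$. Thus
$$
\mathbb E_\sigma\sum_oe_\sigma(o)\le2\eta.\tag{5}
$$

Next fix $\sigma$ and $o$, and abbreviate $e=e_\sigma(o)$, $\bar\rho=\rho_\sigma(o)$ and $Z=p_\sigma(o)p'_\sigma(o)$. We claim that
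$$
Z^\alpha\le\big(p(u_o)p'(u_o)\big)^\alpha+\tau^\lambda\bar\rho/2+\sqrt{e\bar\rho}.\tag{6}
$$

Suppose $\rho(u_o)\ge\tau$. By (4), the other preimages have total $\rho$-mass at most $e$. Hence $0\le Z-p(u_o)p'(u_o)\le\min(1,e\bar\rho)$. Since $1/2\le\alpha\le1$, (6) follows.

Suppose $\rho(u_o)<\tau$. We have $Z^\alpha\le(\bar\rho/2)^{1+\lambda}$. If $\bar\rho\le2\tau$, this is at most $\tau^\lambda\bar\rho/2$. Otherwise (4) gives $e\ge\bar\rho/2$, and $(\bar\rho/2)^{1+\lambda}\le\bar\rho/2\le\sqrt{e\bar\rho}$. This proves (6).

Sum (6) over $o$, noting that the $u_o$ are distinct and $\sum_o\rho_\sigma(o)=2$. By Cauchy–Schwarz and (5), the last two terms have expected total at most $\tau^\lambda+2\sqrt\eta\le\kappa$. ∎

### A.2 A potential for local distributions

For a nonnegative array $\pi(a,z)$ with $z\in\{0,1\}$, define
$$
F(\pi)=\sum_a\big(\pi(a,0)\pi(a,1)\big)^\alpha .
$$
This is small if $a$ is spread out, and it is zero if $a$ determines $z$. We need two properties.

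**(F1)** *Merging values of $a$ does not decrease $F$.* Since $2\alpha\ge1$,
$$
\sum_j(p_jp'_j)^\alpha\le\Big(\sum_j\sqrt{p_jp'_j}\Big)^{2\alpha}\le\Big(\sum_jp_j\sum_jp'_j\Big)^\alpha.
$$

**(F2)** *If $\pi$ and $\pi'$ have total mass at most 2, then $|F(\pi)-F(\pi')|\le2\sqrt{\|\pi-\pi'\|_1}$.* All products lie in $[0,1]$, where $|s^\alpha-s'^\alpha|\le|s-s'|^{1/2}$. So the terms for $a$ differ by at most
$$
\sqrt{|\pi(a,0)-\pi'(a,0)|\,\pi(a,1)}+\sqrt{\pi'(a,0)\,|\pi(a,1)-\pi'(a,1)|}.
$$
Summing over $a$ and applying Cauchy–Schwarz gives the bound.

Fix a nearly feasible $x$. By (C1), each of its blocks has mass at most 2. Fix also a variable $z_i$ of $\psi$. If $I\cup\{z_i\}$ is a view, let $\pi_{\omega,I}(a,z)$ be the mass that $\mu_{\omega,I\cup\{z_i\}}$ gives to the event $\{I=a,\ z_i=z\}$. Define
$$
\Phi(I)=\mathbb E_\omega F(\pi_{\omega,I}).
$$
Then $\Phi(\emptyset)\le1$, and $\Phi(I)=0$ if $z_i\in I$. By (C2), (F1) and (F2),
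$$
\Phi(I')\le\Phi(I)+2\sqrt\zeta\qquad\text{if }I\subseteq I'.\tag{7}
$$

**Lemma 2.** *Let $c$ be a cell written in step $j\ge1$, with set of inputs $U$. Let $I$ be disjoint from $U$ and consist of cells written before step $j$. If $I\cup U\cup\{c,z_i\}$ is a view, then*
$$
\Phi(I\cup\{c\})\le\Phi(I\cup U)+\kappa\,\Phi(I)+O(\sqrt\zeta).
$$

*Proof.* Fix $\omega$, and let $\omega^\sigma$ be $\omega$ with its $j$-th seed replaced by $\sigma$. Put $Y=I\cup U\cup\{z_i\}$. Let $\pi^\sigma$ be the array obtained from $\pi_{\omega,I\cup U}$ by replacing the value $u$ of $U$ with $H_\sigma(u)$. We claim that
$$
\|\pi_{\omega^\sigma,I\cup\{c\}}-\pi^\sigma\|_1\le5\zeta .\tag{8}
$$
We pass from the first array to the second in four steps.

1. By (C2), replacing the first array with the corresponding marginal of $\mu_{\omega^\sigma,Y\cup\{c\}}$ costs at most $\zeta$.
2. By (C3), overwriting the value of $c$ with $H_\sigma(u)$ costs at most $2\zeta$. The result is the image of the marginal on $Y$ under a fixed map.
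3. By (C2), replacing that marginal with $\mu_{\omega^\sigma,Y}$ costs at most $\zeta$.
4. All cells of $Y$ are written before step $j$. So by (C4), replacing $\mu_{\omega^\sigma,Y}$ with $\mu_{\omega,Y}$ costs at most $\zeta$.

This proves (8). For each assignment $a$ to $I$, apply Lemma 1 to $p(u)=\pi_{\omega,I\cup U}((a,u),0)$ and $p'(u)=\pi_{\omega,I\cup U}((a,u),1)$. These vectors do not depend on $\sigma$. Summing over $a$, and using (C2) and (F2) for the last term of Lemma 1, gives
$$
\mathbb E_\sigma F(\pi^\sigma)\le F(\pi_{\omega,I\cup U})+\kappa F(\pi_{\omega,I})+O(\sqrt\zeta).
$$
Now apply (8) and (F2), and average over $\omega$. The sequence $\omega^\sigma$ is uniform on $\Omega$, so the lemma follows. ∎

### A.3 Proof of Proposition 1

**One round.** Fix a phase, and let $C$ be the set of root messages from earlier phases. Let $v_h$ be the ancestor of the leaf $z_i$ at height $h$. Let $V_h^t$ be its transcript after $t$ rounds of the phase, and put $\phi(h,t)=\Phi(C\cup V_h^t)$. Then $\phi(0,t)=0$, and $\phi(h,0)=\Phi(C)$ for $h\ge1$.

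Let $h,t\ge1$ and $I=C\cup V_h^{t-1}$. Let $G$ be the set of digests written by the children of $v_h$ in round $t$ of the phase, and let $g\in G$ be the digest of $v_{h-1}$. All cells used below lie in one view, because $z_i$ occurs in some clause. Apply, in order, Lemma 2 to the new message of $v_h$, inequality (7), and Lemma 2 to $g$:
$$
\begin{aligned}
\phi(h,t)&\le\Phi(I\cup G)+\kappa\Phi(I)+O(\sqrt\zeta)\\
&\le\Phi(I\cup\{g\})+\kappa\Phi(I)+O(\sqrt\zeta)\\
&\le\Phi(I\cup V_{h-1}^{t-1})+2\kappa\Phi(I)+O(\sqrt\zeta).
\end{aligned}
$$
One more use of (7) gives, for some $e_0=O(\sqrt\zeta)$,
$$
\phi(h,t)\le\phi(h-1,t-1)+2\kappa\,\phi(h,t-1)+e_0 .
$$

**All rounds.** Since $2\kappa\le1$, induction on $t$ yields
$$
\phi(h,t)\le2^t(2\kappa)^{t-h}\Phi(C)+(2^t-1)e_0 .
$$
Take $h=\ell$ and $t=T$. Each phase multiplies the potential of the root's messages by at most
$$
2^T(2\kappa)^{T-\ell}\le16^TL^{-\lambda(1-\gamma)T}\le1,
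$$
and then adds at most $2^Te_0$. Recall that $L^N=R^{1/(1+3\gamma)}$. After all $1/\gamma$ phases, (2) gives
$$
\Phi(W)\le R^{o(1)}\Big(R^{-\lambda(1-\gamma)/(1+3\gamma)}+R^{-\gamma/2}\Big)\le R^{-\lambda(1-4\gamma)}.\tag{9}
$$
The last step uses $(1-\gamma)/(1+3\gamma)>1-4\gamma$ and $\gamma/2>\lambda$. The bound holds for every variable $z_i$ of $\psi$.

**Using unsatisfiability.** Let $m_{\omega,i}(w)=\min_{z\in\{0,1\}}\mu_{\omega,W\cup\{z_i\}}(w,z)$. For each $\omega$ and $w$, form the assignment that gives every $z_i$ its heavier value, breaking ties arbitrarily. This assignment falsifies some clause. Choose one such clause for each $w$, and partition $\mathcal L_\omega$ according to this choice.

Consider one part $\mathcal L'$, and the view consisting of $W$ and the variables of its clause. An assignment to this view with fingerprint in $\mathcal L'$ either falsifies the clause or gives one of its variables the lighter value. By (C3), the first kind has total mass at most $\zeta$. Using (C2) once for $W$ and once for each variable of the clause, we obtain
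$$
\mu_{\omega,W}(\mathcal L')\le\sum_i\sum_{w\in\mathcal L'}m_{\omega,i}(w)+5\zeta.
$$
Summing over the at most $K$ parts,
$$
\mu_{\omega,W}(\mathcal L_\omega)\le\sum_i\sum_{w\in\mathcal L_\omega}m_{\omega,i}(w)+5K\zeta .\tag{10}
$$

A minimum is at most a geometric mean, so (9) gives $\mathbb E_\omega\sum_wm_{\omega,i}(w)^{1+\lambda}\le R^{-\lambda(1-4\gamma)}$. By Hölder's inequality,
$$
\mathbb E_\omega\sum_{w\in\mathcal L_\omega}m_{\omega,i}(w)\le\Big(R^{\lambda(1-6\gamma)}R^{-\lambda(1-4\gamma)}\Big)^{1/(1+\lambda)}\le R^{-3\delta_0/2}.
$$
By (10) and (2), $\mathbb E_\omega\mu_{\omega,W}(\mathcal L_\omega)\le KR^{-3\delta_0/2}+5KR^{-\gamma}\le R^{-\delta_0}$. ∎

## B Capacity of Surrogates

**Proof of Proposition 2.** Let $k=\dim E$. The case $k=0$ is trivial. Write $E=\{(\langle a_i,y\rangle)_i:y\in\mathbb R^k\}$, where $i$ ranges over $[R]\times[q]$ and the $a_i$ span $\mathbb R^k$.

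We first pass to Lewis position. Choose a $k\times k$ matrix $M$ maximizing $|\det M|$ on the compact set $\sum_i\|Ma_i\|_2\le k$, and put $u_i=Ma_i$. Then $M$ is invertible and $\sum_i\|u_i\|_2=k$. For every matrix $X$, the function
$$
s\mapsto\ln\det(I_k+sX)-k\ln\sum_i\|(I_k+sX)u_i\|_2
$$
has a local maximum at $s=0$. Write $\hat u_i=u_i/\|u_i\|_2$, with $\hat u_i=0$ if $u_i=0$. Differentiating gives $\mathrm{tr}\,X=\sum_i\hat u_i^\top Xu_i$ for all $X$, that is,
$$
\sum_i\hat u_iu_i^\top=I_k.\tag{11}
$$
Every $\nu\in E$ has the form $\nu_i=\langle u_i,y\rangle$. By (11), $y=\sum_j\nu_j\hat u_j$, and hence
$$
\nu_i=\sum_j\nu_j\langle u_i,\hat u_j\rangle.\tag{12}
$$

Let $\mathcal L$ be the set of $w$ such that $\|u_{(w,s)}\|_2>R^{-\gamma}$ for some $s$. Then $|\mathcal L|\le kR^\gamma\le R^{1-6\gamma}$. Let $\mathcal O=([R]\setminus\mathcal L)\times[q]$. By (11), for every $j$,
$$
\sum_{i\in\mathcal O}\langle u_i,\hat u_j\rangle^2\le R^{-\gamma}\sum_i\langle u_i,\hat u_j\rangle\langle\hat u_i,\hat u_j\rangle\le R^{-\gamma}.\tag{13}
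$$

Define
$$
\chi_{(w,s)}=\mathbf 1[\varphi(w)=s]-1/q,\qquad Y_j=\sum_{i\in\mathcal O}\chi_i\langle u_i,\hat u_j\rangle,\qquad e_\varphi=\max_j|Y_j|.
$$
For nonnegative $\nu\in E$, the bound $\chi_i\le1$ and (12) give
$$
\sum_w\nu(w,\varphi(w))-\frac{\|\nu\|_1}{q}=\sum_i\chi_i\nu_i\le\nu(\mathcal L\times[q])+\sum_j\nu_jY_j\le\nu(\mathcal L\times[q])+e_\varphi\|\nu\|_1 .
$$

It remains to bound $\mathbb E e_\varphi$. Grouping terms by $w$ writes $Y_j$ as a sum of $t_0$-wise independent centered variables. The variable for $w\notin\mathcal L$ is bounded in absolute value by $M_w=2\max_s|\langle u_{(w,s)},\hat u_j\rangle|$. By (13), $\sum_wM_w^2\le4R^{-\gamma}$.

The $t_0$-th moment of $Y_j$ is the same as for fully independent summands. Since $t_0$ is even, convexity shows that it does not decrease when each summand is replaced by $M_w$ times an independent uniform sign. Khintchine's inequality then gives $\mathbb E Y_j^{t_0}\le(4t_0R^{-\gamma})^{t_0/2}$. There are at most $R^2$ indices $j$, so
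$$
\mathbb E e_\varphi\le R^{2/t_0}\cdot2\sqrt{t_0}\,R^{-\gamma/2}=2\sqrt{t_0}\,R^{-\gamma/4}\le R^{-\delta_0}.\qquad∎
$$

## C Complexity of Reparameterization Learning

In both reductions of this section, we first test by linear programming whether $S$ is empty. If it is, then $\psi$ is unsatisfiable, by the completeness argument below. In that case we output $\Delta_2$ with its two coordinate objectives. This is a No instance of both problems, since one meta-variable achieves value at most $1/2$. From now on in this section, $S\ne\emptyset$.

**Proof of Theorem 1.** Take $\gamma\le\varepsilon/15$ and $q=R^\gamma$, and use the objectives $\theta_\varphi$.

*Completeness.* Suppose $\psi$ is satisfiable, and run the circuit on a satisfying assignment. Let $\mu^*_{\omega,I}$ be the point mass on the resulting values of $I$, and let $w_\omega$ be the resulting fingerprint. A cell depends only on the seeds up to the step in which it is written, so $\mu^*$ satisfies its equations in (C1)–(C4).

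Let $P$ have the column $(\mu^*,0)$ and, for each pair $(\omega,s)$, the unit vector of the coordinate $\nu_\omega(w_\omega,s)$. For any $\varphi$, add the first column to the columns $(\omega,\varphi(w_\omega))$, $\omega\in\Omega$. The sum is feasible and has value 1. The number of columns is $1+|\Omega|q\le R^{4\gamma}\le n^\varepsilon$.

*Soundness.* Suppose $\psi$ is unsatisfiable, and let $P$ have at most $n^{1-\varepsilon}$ columns. By (3), this is at most $R^{1-7\gamma}$. For each $\omega$, apply Proposition 2 to the projection of $\mathrm{range}(P)$ onto the block $\nu_\omega$. This gives $\mathcal L_\omega$ and $e_{\omega,\varphi}$, which do not depend on the choice of a point in $\mathrm{range}(P)$.

By (C1), (C5) and Proposition 1, every nearly feasible $x\in\mathrm{range}(P)$ satisfies
$$
\theta_\varphi^\top x\le R^{-\delta_0}+\zeta+2/q+2\,\mathbb E_\omega e_{\omega,\varphi}.\tag{14}
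$$
The average of the right side over $\varphi$ is at most $4R^{-\delta_0}\le n^{-\delta_0/2}$. So the theorem holds with $\delta=\delta_0/2$. ∎

The remaining proofs use a classical fact.

**Lemma 3.** *Let $Z\subset\mathbb R^n_{\ge0}$ be a nonempty compact convex set of dimension less than $k$. There is $c\in Z$ with $x\le kc$ coordinatewise for all $x\in Z$.*

*Proof.* Let $j=\dim Z$; the case $j=0$ is trivial. By the Minkowski–Radon theorem [21], the centroid $c$ satisfies $c-(x-c)/j\in Z$ for all $x\in Z$. This point is nonnegative, so $x\le(j+1)c$. ∎

If $P$ has $k$ columns, the lemma applies to a nonempty section $S\cap\mathrm{range}(P)$ or $\Delta_n\cap\mathrm{range}(P)$. Both lie in a hyperplane that misses the origin, so their dimension is less than $k$.

**Proof of Theorem 2.** Take $\gamma=1/100$, $q=2$ and $\delta=\delta_0/4$. Use the objectives $\theta_{\omega,\varphi}$.

Suppose $\psi$ is satisfiable. For $s\in\{1,2\}$, let $x^s$ be the feasible point with $\mu=\mu^*$ and $\nu_\omega(w_\omega,s)=1$ for all $\omega$. The point $x^{\varphi(w_\omega)}$ has value 1 for $\theta_{\omega,\varphi}$. Hence $P=[x^1,x^2]$ has value 1.

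Suppose $\psi$ is unsatisfiable, and let $P$ be a feasible surrogate with $k\le n^\delta$ columns. Define $\mathcal L_\omega$ and $e_{\omega,\varphi}$ as before. Let $c$ be given by Lemma 3 for $S\cap\mathrm{range}(P)$, with blocks $\mu^c_{\omega,I}$. Proposition 2 and (C5) give
$$
\mathrm{OPT}(\theta_{\omega,\varphi},P)\le k\,\mu^c_{\omega,W}(\mathcal L_\omega)+\tfrac12+e_{\omega,\varphi}.
$$
Average over $\omega$ and $\varphi$, and apply Proposition 1 to $c$. This yields $\mathrm{val}(P)\le\frac12+(k+1)R^{-\delta_0}\le\frac12+n^{-\delta}$. ∎

## D Overparameterization in Portfolio Optimization

**Proof of Theorem 3(a).** Consider the convex program
$$
\max\ \mathbb E_\theta f(x_\theta,\theta)\quad\text{subject to}\quad c\in\Delta_n,\quad x_\theta\in\Delta_n,\quad x_\theta\le mc\ \text{ for all }\theta.
$$
By Lemma 3, its optimum is at least $\mathrm{val}_m$. Compute a feasible solution within $\beta m/k$ of the optimum. Draw $k$ indices independently from $c$, and let the columns of $P$ be the corresponding unit vectors.

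For the analysis, fix $\theta$ and accept each drawn index $i$ independently with probability $x_{\theta,i}/(mc_i)$. The number $Y$ of accepted draws is binomial with parameters $k$ and $1/m$. Given $Y$, the accepted draws are independent with law $x_\theta$.

If $Y\ge1$, their empirical distribution $\hat x$ lies in $\Delta_n\cap\mathrm{range}(P)$, and
$$
\mathbb E[f(\hat x,\theta)\mid Y]=f(x_\theta,\theta)-\frac1Y\Big(\sum_ix_{\theta,i}Q_{ii}-x_\theta^\top Qx_\theta\Big)\ge f(x_\theta,\theta)-\frac\beta Y .
$$
If $Y=0$, any column of $P$ loses at most $1+\beta\le2\beta$, because $-\beta\le f\le1$ on $\Delta_n$. In both cases the conditional expected loss is at most $2\beta/(Y+1)$. Since $\mathbb E[1/(Y+1)]\le m/(k+1)$, the total expected loss is at most $3\beta m/k$. ∎

**Proof of Theorem 3(b).** Use the system $Ax=b$ of Section 3, with $\gamma\le\varepsilon/15$ and $q=R^\gamma$. Let $\Gamma$ be the diagonal matrix with entry $2|\Omega|$ on the $\nu$-coordinates and $2|\Omega|J$ on the $\mu$-coordinates. We associate a portfolio $x'\in\Delta_n$ with the vector $x=\Gamma x'$. By (C1), every $x\in S$ arises in this way.

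Let the return vector $\theta'_\varphi$ be the indicator of the coordinates $\nu_\omega(w,\varphi(w))$, over all $\omega$ and $w$. Then $\theta_\varphi'^\top x'=\frac12\theta_\varphi^\top x$. Let $n_A$ be the number of rows of $A$, and define
$$
G=A\Gamma-b\mathbf 1^\top,\qquad Q=n_AR^{2\gamma}\,G^\top G.
$$
For $x'\in\Delta_n$ we have $Gx'=Ax-b$, and therefore
$$
x'^\top Qx'=n_AR^{2\gamma}\|Ax-b\|_2^2\ge\big(\|Ax-b\|_1/\zeta\big)^2.\tag{15}
$$

*Completeness.* If $\psi$ is satisfiable, take $P$ from the proof of Theorem 1. For each $\varphi$, the range of $\Gamma^{-1}P$ contains a portfolio with zero risk and return $1/2$.

*Soundness.* Suppose $\psi$ is unsatisfiable and $P'$ has at most $n^{1-\varepsilon}$ columns. Let $x'\in\Delta_n\cap\mathrm{range}(P')$. If $x=\Gamma x'$ is not nearly feasible, then (15) makes the risk exceed 1, so the objective is negative. Otherwise (14) applies with $P=\Gamma P'$. In both cases the objective is at most the right side of (14), which is nonnegative. Hence $\mathrm{val}(P')\le n^{-\delta_0/2}$.

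*Risk scale.* Each coordinate occurs in at most $J+|\Omega|+3\le R^{3\gamma}$ equations, so $n_A\le nR^{3\gamma}$. The entries of $\Gamma$ are at most $2R^{3\gamma}$, and $\|b\|_2^2=|\Omega|(J+1)\le R^{3\gamma}$. Each column of $G$ therefore has norm at most $3R^{9\gamma/2}$. It follows that
$$
Q_{ii}\le9nR^{14\gamma}\le n^{1+15\gamma}\le n^{1+\varepsilon}.\qquad∎
$$
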